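# How Many Node Orderings Fit in One State? The Limits of Partial-Order Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Partial-order-MCMC smooths the posterior of a Bayesian network by merging many node orderings into one state, at a cost governed by the number of downsets of the state. We ask how many orderings can be merged at a given cost, and whether partial orders are the right objects for merging them. With a budget of $n2^b$ node subsets per state, where $b\to\infty$ and $b=o(n)$, a balanced bucket order merges $((1+o(1))\,b/e)^n$ orderings. We show that the best possible states replace the constant $1$ by $\gamma=\exp(-\int_0^1\ln h(u)\,du)\approx1.588$, where $h$ is the binary entropy in bits. Partial orders can reach $1.18$ but cannot exceed $\sqrt\gamma\approx1.260$. An explicit partition of the orderings into "staggered buckets" reaches $2\ln2\approx1.386$, and so beats every partial order by an exponential factor. We also prove that no cover by partial orders has a time–space product below $3.37^n$, and give a deterministic algorithm that sums over all orderings with product $O(3.355^n)$ in any semiring. The previous bound for arbitrary semirings was $3.864^n$.

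**Keywords:** downset, entropy, exact cover, linear extension, Markov chain Monte Carlo, time–space tradeoff

## 1. Introduction

Under an order-modular model, averaging over Bayesian network structures reduces to summing over the linear orders of the $n$ nodes. The sum can be computed by dynamic programming over all node subsets (Koivisto and Sood, 2004) or estimated by a Markov chain on linear orders (Friedman and Koller, 2003). Niinimäki, Parviainen, and Koivisto (2016) combine the two approaches. Their chain moves among partial orders, and each partial order is scored by dynamic programming over its downsets. They require the partial orders to form an *exact cover*, meaning that their linear extensions partition the set of all linear orders. Their implementation uses bucket orders.

A state is cheap when it has few downsets, and it shrinks the sampling space when it has many linear extensions. The dynamic program, however, runs on any family of node subsets. This suggests three questions.

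1. *Best states.* At a given cost per state, in particular a polynomial cost, how far can the sampling space be shrunk?
2. *The price of partial orders.* How much is lost by requiring the states to be partial orders?
3. *Exact covers.* Can one do better than partial orders while still counting every ordering exactly once?

The closest earlier work concerns extremal set theory and exponential-time algorithms. Johnson et al. (2015) asked for the largest number of maximal chains in a set family of given size, and for the largest number of linear extensions of a partial order with a given number of downsets. They conjectured that bucket orders are extremal. Ameli et al. (2026) and Dallant and Kozma (2026) refuted this while improving the time–space tradeoff of Koivisto and Parviainen (2010). Andoni et al. (2026) then characterized the optimum for arbitrary families of size $2^{\Theta(n)}$ by a variational problem, which they solved numerically. They note that the corresponding relation for partial orders is unknown.

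We answer the first question with a closed-form constant, valid for all budgets between superlinear and subexponential. Here we build on the entropy method of Andoni et al., whose explicit construction corresponds to a constant of about $1.574$. We show that the optimum is $\gamma\approx1.588$.

Our main contribution concerns the second question. A downset stays a downset when we add any nodes whose predecessors it already contains. We use this freedom to raise the entropy of a random downset, which lowers the bound from $\gamma$ to $\sqrt\gamma$. To our knowledge, this is the first proof that partial orders in general are exponentially weaker than arbitrary set families. A construction shows that the constant $\sqrt\gamma$ is within seven percent of the truth.

For the third question we divide the nodes into groups and shift the bucket boundaries from group to group. The resulting exact cover beats every partial order. The same idea improves the time–space tradeoff for computing the marginal likelihood exactly.

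Section 2 gives the definitions and states the results. Section 3 proves the upper bounds, Section 4 gives the constructions, and Section 5 treats exact summation. Section 6 lists what remains open.

## 2. States and Covers

We first extend the sampling spaces of Niinimäki et al. (2016) and then state our results.

### 2.1 Families of Prefixes

Let $N$ be a set of $n$ nodes. For a linear order $L$ on $N$, let $L_v$ be the set of nodes that precede $v$, and let the *prefix* $L[i]$ be the set of the first $i$ nodes. A family $\mathcal F\subseteq2^N$ *supports* $L$ if all $n+1$ prefixes of $L$ belong to $\mathcal F$. We write $\ell(\mathcal F)$ for the number of supported orders and call $\mathcal F$ a *state* if $\ell(\mathcal F)>0$. We identify a partial order $P$ with its family of downsets $\mathcal D(P)$, which supports exactly the $\ell(P)$ linear extensions of $P$.

A *uniform cover* is a finite list of states such that every linear order is supported by the same number $\mu\ge1$ of them. It is *exact* if $\mu=1$. Its *capacity* is the average of $\ell(\mathcal F)$ over the list. Thus an exact cover has $n!/\text{capacity}$ states.

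**Example 1 (relabelings)** The $n!$ relabelings of any state $\mathcal F$, listed with repetitions, form a uniform cover of capacity $\ell(\mathcal F)$. Swaps of two labels connect this list and provide a symmetric proposal distribution.

### 2.2 Sampling from a Uniform Cover

An order-modular posterior has the form $\pi(L)\propto\prod_v\alpha_v(L_v)$, where $\alpha_v(S)$ sums the local weights of the parent sets of $v$ contained in $S$. Given a state $\mathcal F$, let $R(\emptyset)=1$ and
$$R(S)=\sum_{v\in S:\ S\setminus\{v\}\in\mathcal F}R(S\setminus\{v\})\,\alpha_v(S\setminus\{v\}),\qquad \emptyset\ne S\in\mathcal F. \tag{1}$$
By induction, $R(N)$ is the total weight of the supported orders.

Suppose we draw a state of a uniform cover proportionally to this weight, and then draw a supported order by backtracking (1). The order has distribution $\pi$, because the multiplicity $\mu$ cancels. The later steps of partial-order-MCMC, namely DAG sampling and bias correction, therefore apply unchanged.

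Capacity measures how much the cover flattens the posterior in the worst case. No state has probability above $1/\mu$, and there are $\mu\,n!/\text{capacity}$ states. So the ratio of the largest state probability to the average is at most $n!/\text{capacity}$, with equality when $\pi$ is a point mass.

### 2.3 Problems and Results

We consider covers whose states have at most $n2^b$ sets each, where $b\to\infty$ and $b=o(n)$. Polynomial budgets correspond to $b=O(\log n)$. The *gain* of such a cover is
$$\frac eb\cdot\text{capacity}^{1/n}.$$
The budget allows balanced bucket orders with buckets of size $(1+o(1))b$, and by Stirling's formula these have gain $1+o(1)$. Define
$$h(u)=-u\log_2u-(1-u)\log_2(1-u),\qquad \gamma=\exp\Big(-\int_0^1\ln h(u)\,du\Big)\approx1.588.$$

**Theorem 1 (sampling spaces)** *Let $b\to\infty$ and $b=o(n)$.*

*(a) The best gain of a uniform cover is $\gamma+o(1)$.*

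*(b) The best gain of a uniform cover by partial orders is at most $\sqrt\gamma+o(1)$, and at least $1.18$ for large $n$.*

*(c) There are exact covers with gain at least $2\ln2-o(1)$.*

The separation between (b) and (c) does not depend on numerical integration. The standard inequality $h(u)\ge4u(1-u)$ gives $\sqrt\gamma\le e/2<2\ln2$. For comparison, the best partial order of Ameli et al. (2026) yields a gain of about $1.05$.

For partial orders we also have bounds without error terms.

**Theorem 2 (partial orders)** *Every partial order $P$ on $n$ nodes satisfies*
$$\text{(a)}\quad \ell(P)\le n!\,\Big(\frac{\sqrt\gamma\,\log_2|\mathcal D(P)|}{n}\Big)^{n},\qquad\qquad\text{(b)}\quad \frac{|\mathcal D(P)|^2\,n!}{\ell(P)}\ge3.37^n .$$
*The constant $3.37$ cannot be replaced by $3.70$.*

Suppose that every linear order extends some member of a collection $\mathcal P$ of partial orders. Running (1) on each member in turn has time–space product at least
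$$\Big(\sum_{P\in\mathcal P}|\mathcal D(P)|\Big)\max_{P\in\mathcal P}|\mathcal D(P)|\ \ge\ \sum_{P\in\mathcal P}3.37^n\,\frac{\ell(P)}{n!}\ \ge\ 3.37^n.$$
The best constant in (b) was previously known to lie between $3.1818$ (Andoni et al., 2026) and $3.7492$ (Ameli et al., 2026). The latter work also proves a lower bound of $3.6$ for regular bipartite orders. By nesting staggered states we get below $3.37$.

**Theorem 3 (exact summation)** *In any semiring, $\sum_L\prod_v\alpha_v(L_v)$ can be computed deterministically with $O(2.541^n)$ operations and evaluations of the $\alpha_v$, while storing $O(1.32^n)$ values.*

The product is $O(3.355^n)$. With polynomially many potential parent sets, the theorem applies to the order-modular marginal likelihood and arc posteriors. The best previous product we know for arbitrary semirings is $3.864^n$ (Dallant and Kozma, 2026). The smaller product $3.1819^n$ of Andoni et al. (2026) assumes idempotent addition, so it does not apply to these sums.

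## 3. Upper Bounds

We assign continuous arrival times to the nodes and apply the chain rule for entropy, as in Andoni et al. (2026, Lemma 3.1). The new step is the second case of Lemma 4.

### 3.1 Arrival Times

Fix a state $\mathcal F$ and divide $(0,n)$ into consecutive intervals of integer lengths $B_1,\dots,B_r$. Draw $B_j$ independent uniform points from the $j$th interval. Independently, draw a supported order $L$ uniformly at random. If $v$ is the $i$th node of $L$, let $X_v$ be the $i$th smallest point. Then $X=(X_v)$ is uniform on a region of volume
$$V=\ell(\mathcal F)\prod_jB_j^{B_j}/B_j!\,.$$
For each $t$, the set $A_t=\{v:X_v\le t\}$ is a prefix of $L$ and hence belongs to $\mathcal F$.

Number the nodes $1,\dots,n$, along a fixed linear extension if $\mathcal F$ is a partial order. Let $f_v$ and $\Phi_v$ be the conditional density and distribution function of $X_v$ given $X_1,\dots,X_{v-1}$. Then $U_v=\Phi_v(X_v)$ is conditionally uniform on $(0,1)$, and almost surely
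$$\prod_vf_v(X_v)=1/V. \tag{2}$$
Let $H$ denote Shannon entropy in bits, and let $h^*(u)=h(\max\{u,1/2\})$. We write $\mathbb E[Y;E]$ for the expectation of $Y$ times the indicator of $E$.

**Lemma 4** *Let $g=h$ for a general state and $g=h^*$ for a partial order. For each $t$ there is a random set $Z_t\in\mathcal F$ with $Z_t\supseteq A_t$ such that*
$$H(Z_t)\ge\sum_v\mathbb E\big[g(\Phi_v(t));\ \Phi_v(t)>0\big]\qquad\text{and}\qquad \mathbb E|Z_t\setminus A_t|\le H(Z_t).$$

**Proof** For a general state, take $Z_t=A_t$. The times $X_1,\dots,X_{v-1}$ determine $Z_t\cap\{1,\dots,v-1\}$, and given them $v$ belongs to $Z_t$ with probability $\Phi_v(t)$. The bound follows from the chain rule, since further conditioning cannot increase entropy.

For a partial order, call $v$ *active* if $0<\Phi_v(t)<1/2$. Let $\xi_1,\dots,\xi_n$ be independent and uniform on $(0,1)$, and independent of $X$. Obtain $Z_t$ from $A_t$ by adding every active $v$ with
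$$\xi_v\le\frac{1/2-\Phi_v(t)}{1-\Phi_v(t)}.$$
A predecessor $u$ of $v$ has a smaller number and satisfies $X_u<X_v$. So $X_u>t$ would force $\Phi_v(t)=0$. Almost surely, then, all predecessors of an active node lie in $A_t$, and $Z_t$ is a downset.

The pairs $(X_u,\xi_u)$ with $u<v$ determine $Z_t\cap\{1,\dots,v-1\}$. Given them, and provided $\Phi_v(t)>0$, the node $v$ belongs to $Z_t$ with probability $\max\{\Phi_v(t),1/2\}$. The chain rule gives the first inequality. Each active node contributes a full bit to its right-hand side, and only active nodes are added to $A_t$. This gives the second inequality. ■

For almost every $t$ with $f_v(t)>0$ we have $\Phi_v(t)>0$. Integrating the lemma over $t\le\tau$ therefore gives
$$\int_0^\tau H(Z_t)\,dt\ \ge\ \sum_v\mathbb E\Big[\frac{g(U_v)}{f_v(X_v)};\ X_v\le\tau\Big]. \tag{3}$$
Let $\gamma_g=\exp(-\int_0^1\ln g)$. Then $\gamma_h=\gamma$, and $\gamma_{h^*}=\sqrt\gamma$ by the symmetry of $h$. Take $\tau=n$ in (3), and apply the AM–GM inequality, equation (2), and Jensen's inequality:
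$$\int_0^nH(Z_t)\,dt\ \ge\ nV^{1/n}\,\mathbb E\prod_vg(U_v)^{1/n}\ \ge\ \frac{nV^{1/n}}{\gamma_g}. \tag{4}$$
Rao et al. (2004) use a similar one-dimensional argument to bound cumulative residual entropy.

With a single interval we have $V=\ell(P)\,n^n/n!$. Since $H(Z_t)\le\log_2|\mathcal D(P)|$, inequality (4) proves Theorem 2(a).

### 3.2 Proof of the Upper Bounds in Theorem 1

The crude estimate $H(Z_t)\le b+\log_2n$ is too weak for polynomial budgets. We remove the logarithm by using the fact that $Z_t$ has size close to $t$.

Let $B=\lceil b\rceil$, and let all intervals have length $B$ except possibly a shorter last one. Then $\big||A_t|-t\big|\le B$. Put
$$W(t)=\sum_{S\in\mathcal F}2^{-||S|-t|/B}.$$
Gibbs' inequality and Lemma 4 give
$$H(Z_t)\ \le\ \log_2W(t)+\frac{\mathbb E\big||Z_t|-t\big|}{B}\ \le\ \log_2W(t)+1+\frac{H(Z_t)}B.$$
Moreover, $\int_0^nW(t)\,dt\le2B|\mathcal F|/\ln2\le3Bn2^b$. By concavity of the logarithm,
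$$\Big(1-\frac1B\Big)\int_0^nH(Z_t)\,dt\ \le\ n\big(b+\log_2(3B)+1\big).$$
Now (4) yields $V^{1/n}\le(\gamma_g+o(1))\,b$.

Finally, $m!\le em(m/e)^m$ gives $V\ge\ell(\mathcal F)\,e^n(eB)^{-\lceil n/B\rceil}$. Hence $\ell(\mathcal F)^{1/n}\le(\gamma_g+o(1))\,b/e$ for every state within the budget. The capacity of a cover obeys the same bound. ■

### 3.3 Proof of Theorem 2(b)

Use a single interval, rescaled to $(0,1)$. Then $V=\ell(P)/n!$, and (2) and (3) remain valid. Let $\tau=0.85$ and $c=2\ln2/\tau$. Because $\ln|\mathcal D(P)|^2\ge c\int_0^\tau H(Z_t)\,dt$, we obtain
$$\ln\frac{|\mathcal D(P)|^2}{V}\ \ge\ \sum_v\Big(\mathbb E\Big[\frac{c\,h^*(U_v)}{f_v(X_v)}+\ln f_v(X_v);\,X_v\le\tau\Big]+\mathbb E\big[\ln f_v(X_v);\,X_v>\tau\big]\Big).$$

Condition on $X_1,\dots,X_{v-1}$ and put $p_v=\Phi_v(\tau)$. In the first expectation use $y/f+\ln f\ge1+\ln y$. In the second apply Jensen's inequality to $\int_\tau^1f_v\ln f_v$. The $v$th summand is then at least $\mathbb E\Lambda(p_v)$, where
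$$\Lambda(p)=\int_0^p\big(1+\ln(c\,h^*(u))\big)\,du+(1-p)\ln\frac{1-p}{1-\tau}.$$
The derivative is $\Lambda'(p)=\ln\big(c(1-\tau)h^*(p)/(1-p)\big)$. It is nondecreasing, since $h^*$ is concave and $h^*(1)=0$. Thus $\Lambda$ is convex.

The times $X_v$ are a rearrangement of $n$ independent uniform points, so $\sum_v\mathbb Ep_v=\tau n$. Consequently $\sum_v\mathbb E\Lambda(p_v)\ge n\Lambda(\tau)$, where
$$\Lambda(\tau)=\tau(1+\ln c)+\int_{1/2}^{\tau}\ln h(u)\,du.$$
The first term exceeds $1.2657$. As $\ln h$ is concave, the trapezoid rule underestimates the integral, and with step $0.05$ it gives a value above $-0.0507$. Hence $\Lambda(\tau)>1.2150>\ln3.37$. ■

## 4. Constructions

We build each cover on a block of $B$ nodes and then place many blocks in series.

### 4.1 Concatenating Blocks

A *$(\sigma,\theta)$-construction* provides, for every multiple $B$ of some constant, a uniform cover on $B$ nodes with at most $2^{\sigma B+o(B)}$ sets per state and capacity at least $B!\,\theta^B2^{-o(B)}$.

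**Lemma 5** *A $(\sigma,\theta)$-construction yields covers of gain at least $\theta/\sigma-o(1)$. They are exact if the given covers are exact, and they consist of partial orders if the given covers do.*

**Proof** Choose an allowed $B=(1-o(1))\,b/\sigma$ for which each state has at most $2^b$ sets. Cut the $n$ positions into $\lfloor n/B\rfloor$ segments of length $B$, followed by $O(1)$ leftover segments of length at most $b$.

A new state is specified by distributing the nodes among the segments and choosing a state of the given cover for each full segment. On a leftover segment we allow all subsets. Each set of the new state consists of all nodes of some initial segments together with a set allowed in the next segment. There are at most $n2^b$ such sets. Uniformity, exactness, and being a partial order are all preserved.

Capacities multiply over segments. A full segment contributes at least $((\theta/\sigma-o(1))\,b/e)^B$, and a leftover segment of length $m$ contributes $m!\ge b^me^{-b}$. The leftover segments therefore cost only a factor $e^{O(b)}=e^{o(n)}$. ■

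**Remark 6** For a fixed maximum indegree $k$, these states keep the additive per-sample cost of partial orders. For each node $v$, discard the parent sets that meet a later segment, and add up the weights of the others according to their intersection with the segment of $v$. This leaves $O(b^k)$ terms per node. Given the list of sets in $\mathcal F$, recurrence (1) thus takes $O(C)+b^{O(1)}|\mathcal F|$ operations, where $C$ is the number of potential parent sets.

### 4.2 Optimal States

We use the counting by types of Andoni et al. (2026, Proposition 3.2), with an arrival profile suggested by the equality case of (4).

Let $p_1,\dots,p_m$ be positive rationals with sum $1$ and partial sums $s_j$. Divide $B=Mw$ nodes into $M$ groups of size $w$. Consider the orders that consist of $M+m-1$ consecutive slots, where group $i$ has exactly $p_jw$ nodes in slot $i+j-1$. Let $\mathcal F$ be the family of their prefixes, and take its relabelings as the cover.

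There are $\big(w!/\prod_j(p_jw)!\big)^M$ ways to assign nodes to slots. The product of the factorials of the slot sizes is at least $B!/(M+m)^B$. So we may take
$$\theta=\frac{\prod_jp_j^{-p_j}}{M+m}.$$

Consider a prefix ending in a given slot. For each $j$, at most one group is in its $j$th slot, and the prefix holds between $s_{j-1}w$ and $s_jw$ of its nodes. Every other group is wholly included or wholly excluded. Since $h$ is unimodal, $\sum_j\max_{[s_{j-1},s_j]}h\le1+\sum_jh(s_j)$. So we may take $\sigma=(1+\sum_jh(s_j))/M$, and as $M\to\infty$,
$$\frac\theta\sigma\ \to\ \frac{\prod_jp_j^{-p_j}}{1+\sum_jh(s_j)}. \tag{5}$$

Fix $\eta>0$. Let $\Phi$ solve $\Phi'=h(\Phi)+\eta$ with $\Phi(0)=0$, and let $T$ be the time at which it reaches $1$. Put $s_j=\Phi(jT/m)$. Since (5) is continuous in the $s_j$, rational approximations serve equally well. Multiply its numerator and denominator by $T/m$ and let $m\to\infty$. They converge, respectively, to
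$$\exp\Big(-\int_0^T\Phi'\ln\Phi'\,dt\Big)=\exp\Big(-\int_0^1\ln(h(u)+\eta)\,du\Big)\quad\text{and}\quad\int_0^Th(\Phi)\,dt\le1.$$
Letting $\eta\to0$ and applying Lemma 5 completes the proof of Theorem 1(a). ■

### 4.3 Sparse Layered Orders

Ameli et al. (2026) found that sparse regular bipartite orders improve on two buckets. We stack such orders.

Let $G$ be a union of seven perfect matchings between two sets of size $w$. Take $r\ge2$ layers of $w$ nodes each. Define $P$ by placing a copy of $G$, directed upward, between each two consecutive layers, and by letting each node precede all nodes that are at least two layers higher. This relation is transitive. The next two lemmas are proved in the appendix.

**Lemma 7** *For some choice of $G$ we have $|\mathcal D(P)|\le r(w+1)^2e^{0.7042w}$.*

**Lemma 8** *For every choice of $G$ we have $\ell(P)\ge(rw)!\;r^{-rw}\,e^{0.183(r-1)w}$.*

The relabelings of $P$ thus form a construction with $\sigma=0.7042/(r\ln2)$ and $\theta=e^{0.183(r-1)/r}/r$. As $r\to\infty$,
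$$\theta/\sigma\ \to\ e^{0.183}\ln2/0.7042>1.181.$$
This completes the proof of Theorem 1(b).

For $r=2$ and $n=2w$, the lemmas give $|\mathcal D(P)|^2n!/\ell(P)\le n^{O(1)}(2e^{0.6127})^n$. Since $2e^{0.6127}<3.70$, this completes the proof of Theorem 2. ■

### 4.4 Staggered Buckets

Within a bucket, most prefixes occur at the moment when the bucket is half full. If different groups of nodes have different bucket boundaries, they pass that moment at different times. For this to help, each group must be spread evenly along the order. The next lemma arranges that without counting any order twice.

Divide the $B$ positions into $K$ equal consecutive *slots*. A *prefix condition* is a requirement on the single set $L[i]$, for some $i$. A nonempty class of orders defined by prefix conditions is exactly the class supported by the family of its prefixes.

**Lemma 9** *Fix $K$, $\varepsilon>0$, and positive $\lambda_1,\dots,\lambda_m$ with sum $1$. For every multiple $B$ of a suitable constant, the linear orders on $B$ nodes can be partitioned into $B^{O(1)}$ classes defined by prefix conditions, with the following property. Each class has a partition $G_1,\dots,G_m$ of the nodes such that, in every order of the class, every slot holds between $(1-\varepsilon)\lambda_jB/K$ and $(1+\varepsilon)\lambda_jB/K$ nodes of $G_j$. The classes and partitions can be listed, and the conditions tested, in polynomial time.*

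**Proof** Split the nodes into $Q$ fixed parts of equal size, where $Q$ is a large constant. Classify an order by the numbers $n_{as}$ of nodes of part $a$ in slot $s$. This amounts to prescribing how many nodes of each part lie in each prefix $L[sB/K]$. There are at most $(B+1)^{QK}$ classes.

Fix a class, and assign each part independently to $G_j$ with probability $\lambda_j$. The number of nodes of $G_j$ in slot $s$ is the same for all orders of the class. It has mean $\lambda_jB/K$ and variance at most $\sum_an_{as}^2\le B^2/(QK)$. By Chebyshev's inequality, it violates the stated bounds with probability at most $K/(Q\varepsilon^2\lambda_j^2)$. For large $Q$ these probabilities, summed over $j$ and $s$, are less than $1$. So one of the $m^Q$ assignments works, and we can try them all. ■

To prove Theorem 1(c), apply the lemma with $\lambda_j=1/m$ and $K=Mm$. For the group $G_j$, cut the sequence of slots after every slot whose index is congruent to $j$ modulo $m$. This gives at most $M+1$ *windows* for that group.

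Refine each class by specifying the window of every node, and discard the empty classes. The refinement prescribes $G_j\cap L[i]$ at each cut $i$ of $G_j$, so it again consists of prefix conditions. We obtain an exact cover with at most $B^{O(1)}(M+1)^B$ states, and may take $\theta=1/(M+1)$.

It remains to count the prefixes of one state that end in a given slot. In each group only the nodes of the current window are undetermined. Suppose the slot is the $i$th of that window, counting a truncated window as if it were complete. As the group varies, $i$ takes each value $1,\dots,m$ once.

Put $w=(1+\varepsilon)B/(Km)$. The prefix includes at most $iw$, and omits at most $(m+1-i)w$, of the group's nodes in the window. We have $\binom{x+y}x\le2^{(x+y)h(x/(x+y))}$, and the right-hand side is nondecreasing in $x$ and $y$. Hence the base-2 logarithm of the number of prefixes is at most
$$(m+1)\,w\sum_{i=1}^mh\Big(\frac i{m+1}\Big)+O(\log B)\ \le\ \frac{(m+1)^2w}{2\ln2}+O(\log B),$$
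where we used the concavity of $h$ and $\int_0^1h=1/(2\ln2)$.

We may therefore take $\sigma=(1+\varepsilon)(1+1/m)^2/(2M\ln2)$. For large $m$ and $M$ and small $\varepsilon$, the ratio $\theta/\sigma$ is arbitrarily close to $2\ln2$. Lemma 5 now gives Theorem 1(c). ■

## 5. Exact Summation

We prove Theorem 3 by combining staggered cuts with the divide-and-conquer idea of Gurevich and Shelah (1987). One group of nodes is cut at the middle of the order. The other is cut once in each half, and the choices for the two halves are enumerated separately.

### 5.1 The Algorithm

Apply Lemma 9 to all $n$ nodes, with $(\lambda_1,\lambda_2)=(3/5,2/5)$ and $K$ a large multiple of $14$. To meet the divisibility requirement, first add $O(1)$ dummy nodes whose factors, equal to $0$ or $1$, force them to come last in a fixed order. We handle the classes one at a time and add the results.

Fix a class and put $\delta=\varepsilon+1/K$. Call a set $S$ *admissible* if it satisfies the prefix conditions of the class and $\big||S\cap G_j|-\lambda_j|S|\big|\le\delta n$ for $j=1,2$. An order belongs to the class if and only if all its prefixes are admissible. Such an order determines the sets
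$$Y=G_1\cap L[n/2],\qquad Y'=G_2\cap L[2n/7],\qquad Y''=G_2\cap L[5n/7].$$
Their sizes are within $\delta n$ of $3n/10$, $4n/35$, and $2n/7$, respectively. The loops below range only over sets of these sizes.

Say that $S$ *agrees* with $Y$ if $S\cap G_1\subseteq Y$ when $|S|\le n/2$, and $S\cap G_1\supseteq Y$ when $|S|\ge n/2$. Define agreement with $Y'$ and $Y''$ likewise, using $G_2$ and the positions $2n/7$ and $5n/7$.

**Algorithm** StaggeredSum. For each $Y\subseteq G_1$:

1. Set $T(S)=0$ for all sets $S$ of size $n/2$ with $S\cap G_1=Y$.
2. For each $Y'\subseteq G_2$, run (1) from $\emptyset$ up to size $n/2$, over the admissible sets that agree with $Y$ and $Y'$. Add each final value $R(S)$ to $T(S)$.
3. For each $Y''\subseteq G_2$, run (1) from size $n/2$ up to $N$, over the admissible sets that agree with $Y$ and $Y''$, starting from the values $T(S)$. Add $R(N)$ to the result.

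Every first half of an order determines $Y'$. So after step 2, $T(S)$ is the total weight of the admissible first halves ending at $S$, each counted once. Likewise, every continuation from $S$ determines $Y''$. By distributivity, each order of the class contributes exactly once. Factors are multiplied from left to right along the order, and no subtraction is used.

### 5.2 Time and Space

All exponents below hold up to an additive error that vanishes as $\delta\to0$ and $n\to\infty$. The table $T$ is indexed by subsets of $G_2$, so it has at most $2^{0.4n}$ entries.

Consider a set of size $tn$ in step 2. It includes a fraction $2t$ of $Y$. If $t\le2/7$, it includes a fraction $7t/2$ of $Y'$. Otherwise it includes all of $Y'$ and a fraction $(7t-2)/5$ of $G_2\setminus Y'$. These sets can be listed directly, and their number is at most $2^{E_1(t)n}$ or $2^{E_2(t)n}$, respectively, where
$$E_1(t)=\tfrac3{10}h(2t)+\tfrac4{35}h\big(\tfrac{7t}2\big),\qquad E_2(t)=\tfrac3{10}h(2t)+\tfrac27h\big(\tfrac{7t-2}5\big).$$

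Since $h''\le-4/\ln2$, both functions have second derivative below $-6$. Thus $\max E_i\le E_i(t_0)+E_i'(t_0)^2/12$ for any interior point $t_0$. We have
$$E_1(\tfrac15)<0.3921,\quad|E_1'(\tfrac15)|<0.14,\qquad E_2(\tfrac5{13})<0.3996,\quad|E_2'(\tfrac5{13})|<0.013.$$
So both maxima are below $0.4$. Step 3 is symmetric to step 2 under complementation. The base of the space bound is therefore $2^{0.4}<1.32$.

There are at most $2^{0.6n}$ choices of $Y$, and at most $2^{0.4h(2/7)n}$ choices of each of $Y'$ and $Y''$. The base of the time bound is therefore $2^{1+0.4h(2/7)}<2.541$. Both inequalities are strict, so for small $\delta$ they absorb the error terms and the polynomial number of classes. ■

**Remark 10** If the last few nodes of the prefix are stored along with each set, the same algorithm solves all permutation problems of bounded degree in the sense of Koivisto and Parviainen (2010), within the same bounds.

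## 6. Conclusions and Future Work

We have determined, up to a subexponential factor, how many node orderings one state of given size can merge. Bucket orders fall short of the optimum by a factor $\gamma^{n+o(n)}$. Other partial orders recover part of this loss, but never more than half of it on the logarithmic scale. Staggered buckets recover more than half while remaining an exact cover.

Three constants remain undetermined:

1. *Partial orders.* The best gain lies between $1.18$ and $\sqrt\gamma$.
2. *Exact covers.* The best gain lies between $2\ln2$ and $\gamma$. We do not know whether exactness has any exponential price.
3. *Exact covers by partial orders.* Parallel bucket orders of type $(47,47)$ give $\sigma=48/94$ and $\theta=\binom{94}{47}^{-1/94}$, and hence a gain above $1.005$ by Lemma 5. Our only upper bound is $\sqrt\gamma$.

Our constructions are asymptotic, and we do not claim that they help at the bucket sizes of about ten used in experiments. Also, capacity controls how peaked the sampling distribution can be, but it does not determine the mixing time of a particular chain. Sparse layered orders are the easiest candidates to test, because the algorithms of Niinimäki et al. (2016) for general partial orders apply to them directly.

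## Appendix A. Proofs

**Proof of Lemma 7** A downset contains every layer that is at least two below its highest nonempty layer. It is therefore determined by a pair of consecutive layers, the nodes it omits from the lower one, and the nodes it includes from the upper one. These nodes form an independent set of $G$. It suffices to find $G$ with at most $(w+1)^2e^{0.7042w}$ independent sets. We choose the seven matchings independently and uniformly, and use a first-moment estimate as in Dyer et al. (2002).

Let $\bar h=h\ln2$. Consider sets of sizes $xw\ge yw$ on opposite sides. One matching avoids joining them with probability at most $(1-x)^{yw}$. So it suffices to show that
$$\psi(x,y)=\bar h(x)+\bar h(y)+7y\ln(1-x)\le0.7042\qquad\text{for }0\le y\le x\le1,$$
with the convention $0\ln0=0$. Put $z=1-x$. As a function of $y$, $\psi$ is concave and is maximized at $y=z^7/(1+z^7)$, with value
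$$\chi(z)=\bar h(z)+\ln(1+z^7).$$

If $x\le1/6$, the maximizer exceeds $1/6$, so $\psi(x,y)\le\psi(x,x)$. The function $\psi(x,x)$ is concave and has positive derivative at $1/6$. Hence it is at most $\psi(1/6,1/6)<0.689$.

Otherwise $z\le5/6$. The function $\chi$ increases on $[0,1/2]$. On $[1/2,5/6]$ we have $\chi''\ge\bar h''\ge-7.2$, because $\ln(1+z^7)$ is convex on $[0,1]$. At $z=15/30,16/30,\dots,25/30$ the values of $\chi$, rounded up, are
$$.7010,\ .7032,\ .7029,\ .7007,\ .6973,\ .6934,\ .6901,\ .6880,\ .6880,\ .6908,\ .6968.$$
Between consecutive points, $\chi$ exceeds its linear interpolant by at most $7.2/(8\cdot30^2)=0.001$. Thus $\chi\le0.7042$ on $[0,5/6]$. ■

**Proof of Lemma 8** Define densities $\rho_1,\dots,\rho_r$ on $[0,r]$ as follows. Start with the indicator of $[k-1,k]$, and replace any jump at an integer $0<j<r$ by a linear ramp on $[j-\frac13,j+\frac13]$. Let $J_k$ be the support of $\rho_k$. Note that $J_k$ lies entirely to the left of $J_{k+2}$.

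Let $\Gamma$ be the digraph formed by the copies of $G$. It has at most $7(r-1)w$ arcs. Let $\Omega(\Gamma)$ be the set of vectors $x$ with $x_v\in J_k$ for each $v$ in layer $k$, and $x_u\le x_v$ for each arc $uv$. Such vectors respect all relations of $P$. Each linear order occupies volume $r^{rw}/(rw)!$ in $[0,r]^{rw}$ (cf. Stanley, 1986). It therefore suffices to prove
$$\operatorname{vol}\Omega(\Gamma)\ge e^{0.183(r-1)w}.$$

A *$q$-lift* $\Gamma'$ of $\Gamma$ replaces each node by $q$ copies in the same layer, and each arc by a perfect matching between the copies of its ends. We use the following result of Ruozzi (2012, Theorem 4.1). If a function of binary variables is a product of nonnegative log-supermodular factors and has sum $Z$, then the function defined by any $q$-fold cover of its factor graph has sum at most $Z^q$.

Restrict the $x_v$ to a fine grid, and encode each by the bits $[x_v\ge a]$, one per grid point $a$. Every constraint then either fixes a bit or is an implication between two bits, and such constraints are log-supermodular. A lift of $\Gamma$ induces a cover of this factor graph. Refining the grid, we obtain
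$$\operatorname{vol}\Omega(\Gamma')\le\big(\operatorname{vol}\Omega(\Gamma)\big)^q. \tag{6}$$

We now average over lifts, following Vontobel (2013). Choose the matchings of $\Gamma'$ independently and uniformly, and let $p(x)$ be the probability that $x\in\Omega(\Gamma')$. Draw $x$ with independent coordinates, using $\rho_k$ in layer $k$, and let $\rho(x)$ be the joint density. The expected volume of $\Omega(\Gamma')$ equals $\mathbb E[p(x)/\rho(x)]$. We estimate both factors as $q\to\infty$, with all limits taken in probability.

Each of the $2(r-1)$ ramps contributes $-\frac23\int_0^1s\ln s\,ds=\frac16$ to the total differential entropy of $\rho_1,\dots,\rho_r$. By the law of large numbers, $-q^{-1}\ln\rho(x)\to(r-1)w/3$.

Next consider an arc from layer $k$ to layer $k+1$. Let $y_1<\dots<y_q$ be the values at the copies of its head, and let $m_j$ be the number of copies of its tail with value above $y_j$. Matching the heads in this order shows that the random matching respects $x$ with probability
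$$\prod_{j=1}^q\max\Big\{0,\ 1-\frac{m_j}{q-j+1}\Big\}.$$
Beyond the ramp at $k$ we have $m_j=0$. On the ramp, write $y_j=k-\frac13+\frac23s$ with $s\in[0,1]$. By the Glivenko–Cantelli theorem, $m_j/q$ and $j/q$ are uniformly close to $(1-s)^2/3$ and $s^2/3$, respectively. The head values have density $\frac23s$ in the variable $s$. So $q^{-1}$ times the logarithm of the product tends to
$$\frac23\int_0^1s\ln\Big(1-\frac{(1-s)^2}{3-s^2}\Big)\,ds=-I,\qquad I=\frac13+\ln\frac32-\frac{2\sqrt5}3\ln\frac{1+\sqrt5}2<0.02146.$$

The arcs are lifted independently. Hence, with probability tending to one,
$$p(x)/\rho(x)\ \ge\ \exp\big(q(r-1)w\,(\tfrac13-7I-o(1))\big).$$
Since $\frac13-7I>0.183$, inequality (6) gives the required bound. ■
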